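# Inverse Parametric Semidefinite Programming on Bounded Domains with Few Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Every continuous piecewise affine map solves a parametric linear program with one auxiliary variable. We determine how this count changes for semialgebraic maps on bounded domains and semidefinite programs, when the parameter enters affinely, every scalar variable is counted, and the matrix size is unrestricted. One auxiliary variable still suffices for every Lipschitz piecewise rational map, over any semialgebraic partition. A bounded semialgebraic map of algebraic degree $d$ needs at most $5\log_2 d+7$ auxiliary variables, whatever the dimensions and the number of regions. This order is optimal: for a prime $p$, the function $x^{1+1/p}$ on $[0,1]$ needs at least $\log_2p-1$.

**Keywords** Inverse parametric convex programming · Convex liftings · Linear matrix inequalities · Semialgebraic functions

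## 1 Introduction

Linear model predictive control produces piecewise affine (PWA) control laws [3]. With polynomial dynamics, costs and constraints, the laws become semialgebraic: the regions are curved and the pieces are algebraic functions [9]. Inverse optimality asks for a convex program that generates a given law.

Baes, Diehl and Necoara [2] showed that every continuous law solves some parametric convex program, though not one with a finite description. For continuous PWA laws, Hempel, Goulart and Lygeros [13] obtained linear programs from differences of convex functions. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [14] used convex liftings to prove that a single auxiliary variable suffices. Thus the entire nonconvexity of a PWA law fits into one extra dimension.

This paper asks whether the same is true of nonlinear laws, with a linear matrix inequality (LMI) in place of the linear constraints. The polyhedral argument does not carry over. Projections of polyhedra are polyhedra, so surplus variables can be eliminated. Sets defined by LMIs obey a strong algebraic restriction [12] and are not closed under projection. Their projections are studied in [10, 17, 18], and the block sizes needed to represent them in [1, 8]. The usual moment construction spends one variable on each monomial. We know of no earlier bound on the number of auxiliary variables in the inverse problem beyond the PWA case.

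We prove three results for maps on bounded domains.

- One auxiliary variable suffices for Lipschitz piecewise rational maps (Theorem 2). It also suffices for nonsingular solution branches of polynomial systems over compact sets (Theorem 3).
- Every bounded semialgebraic map of degree $d$, continuous or not, is recovered with $5\log_2d+7$ auxiliary variables. Seven suffice if its pieces extend analytically across the boundaries of their regions (Theorem 4). In this result the optimal auxiliary variables need be neither unique nor uniformly bounded.
- The logarithm is necessary, already for convex Lipschitz functions of one parameter (Theorem 5).

As in [14], these results count variables. The matrices we construct can be very large.

## 2 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Standard facts on semialgebraic sets are taken from [5]. A *Nash* map is an analytic semialgebraic map. A function is *rational on* a set if it is a quotient of polynomials whose denominator has no zero on that set. All partitions are finite and semialgebraic.

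**Definition 1** A semialgebraic map $f:\mathcal X\to\mathbb R^m$, $\mathcal X\subset\mathbb R^n$, has *degree at most $d$* if $\mathcal X$ has a partition such that, on each region, $f(x)$ is a rational function of $(x,\xi(x))$. Here $\xi$ is a scalar semialgebraic function with $P(x,\xi(x))=0$, for a polynomial $P$ such that $P(x,\cdot)$ is nonzero and of degree at most $d$ throughout the region.

By the primitive element theorem, applied on each stratum, every semialgebraic map has finite degree. The maps of degree one are the *piecewise rational* maps. Degrees in $x$ are not restricted. We call $f$ *piecewise Nash* if, on each region of some partition, it agrees with a Nash map defined on a neighborhood of the closure of that region.

A *pencil* is a symmetric matrix whose entries are real affine functions. An LMI requires a pencil to be positive semidefinite. Finitely many LMIs form one block diagonal LMI.

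**Definition 2** A symmetric matrix function $\Phi$ is a *Schur function* on a convex set $\mathcal S$ if

$$\Phi=A-B^TC^{-1}B,\qquad\text{where }\begin{bmatrix}A&B^T\\B&C\end{bmatrix}\text{ is a pencil and }C\succ0\text{ on }\mathcal S.$$

These functions can be added without introducing variables.

**Lemma 1** *On $\mathcal S$, the inequality $\Phi\succeq0$ is equivalent to an LMI in the same variables. Pencils are Schur functions. So are sums and nonnegative multiples of Schur functions, and so is $\phi\,aa^T$ for a scalar Schur function $\phi$ and a constant vector $a$. Scalar Schur functions are concave.*

*Proof* The first claim is the Schur complement criterion. For a sum, add the blocks $A$, stack the blocks $B$, and place the blocks $C$ on a diagonal. For a positive multiple, scale the pencil. For $\phi\,aa^T$, replace $A,B$ by $Aaa^T,Ba^T$. Finally, $\phi=\min_\xi(A+2B^T\xi+\xi^TC\xi)$ is a minimum of affine functions. □

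## 3 Problem Statement

Given $f:\mathcal X\to\mathbb R^m$, we seek a pencil $\mathcal L$ and a linear cost $J$ for the program

$$\min_{z\in\mathbb R^k,\;u\in\mathbb R^m}J(z,u)\quad\text{s.t.}\quad\mathcal L(x,z,u)\succeq0.\tag{1}$$

We say that (1) *recovers $f$ with $k$ auxiliary variables* if, for every $x\in\mathcal X$, the minimum is attained and every minimizer has $u=f(x)$. The program has no further hidden variables. The goal is to make $k$ small.

If $\mathcal X$ is semialgebraic, every recovered map is semialgebraic, by the Tarski–Seidenberg theorem. If $\mathcal X$ is convex, $m=1$ and $k=0$, the recovered function is convex or concave. So one auxiliary variable is needed even for cubic polynomials.

## 4 Construction of Convex Liftings

### 4.1 Existing Results

A polyhedral partition becomes convexly liftable after refinement by a hyperplane arrangement $\{g_i=0\}$; see [14]. The function $\sum_i|g_i|$ is then a lifting. For polynomials $g_i$ this function is generally not convex. Adding a large convex quadratic repairs convexity on a box, but need not give an LMI.

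We use symmetric realizations of polynomials, a technique from the work of Helton, McCullough and Vinnikov on noncommutative convexity [11]. The particular realizations needed here are derived below.

Fix $\nu,D\ge1$. Take a Euclidean space with an orthonormal basis $e_w$, indexed by the words $w$ of length at most $D$ in $\nu$ letters. Let $e$ be the basis vector of the empty word, and $E$ the orthogonal projection onto the words of length less than $D$. For $y\in\mathbb R^\nu$, put $N(y)e_w=\sum_iy_ie_{iw}$ if $w$ has length less than $D$, and $N(y)e_w=0$ otherwise. Then

$$N^TN=|y|^2E,\qquad N^Te=0,\qquad N^je=\sum_{w\text{ of length }j}y^we_w,\tag{2}$$

where $y^w$ is the monomial spelled by $w$.

### 4.2 Convex Liftings of Algebraic Arrangements

**Lemma 2** *Let $\mathcal B\subset\mathbb R^n$ be a compact box and $D\ge1$. There are a pencil $\Lambda\succ0$ on $\mathcal B$ and a smooth function $\rho>0$ on $\mathcal B$ with the following property. For every polynomial $g$ of degree at most $D$, there is a constant vector $c_g$ such that*

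$$c_g^T\Lambda(x)^{-1}e=\rho(x)g(x),\qquad x\in\mathcal B.$$

*Proof* Let $y=(1,x)$, $N=N(y)$ and $\Lambda=I-\varepsilon(N+N^T)$, where $\varepsilon>0$ and $2\varepsilon|y|<1$ on $\mathcal B$. By (2), $N^TN^je=|y|^2N^{j-1}e$ for $1\le j\le D$. The Neumann series therefore gives

$$\Lambda^{-1}e=\sum_{j=0}^D\rho_j(x)N^je,\qquad\rho_j\ge\varepsilon^j.$$

The coordinates indexed by words of length $D$ are $\rho_D$ times the monomials in $x$ of degree at most $D$, and all these monomials occur. Take $\rho=\rho_D$. □

The factor $\rho$ is positive, so it does not move the boundaries between regions.

**Theorem 1** *Let $g_1,\dots,g_s$ be polynomials of degree at most $D$, and let $\mathcal B,\rho$ be as in Lemma 2. There are functions $\ell_\sigma$, $\sigma\in\{\pm1\}^s$, such that each $-\ell_\sigma$ is a Schur function on $\mathcal B$, and $\ell=\max_\sigma\ell_\sigma$ satisfies*

$$\ell=H+\frac\rho2\sum_i|g_i|,\qquad\ell-\ell_\sigma=\rho\sum_i\max(-\sigma_ig_i,0),\tag{3}$$

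*with $H$ smooth. In particular, $\ell$ is convex, $z\ge\ell(x)$ is equivalent on $\mathcal B$ to an LMI in $(x,z)$, and $\ell=\ell_\sigma$ exactly where all $\sigma_ig_i\ge0$.*

*Proof* Set

$$\ell_\sigma=\frac14\sum_i(c_{g_i}+\sigma_ie)^T\Lambda^{-1}(c_{g_i}+\sigma_ie).$$

Expanding gives $\ell_\sigma=H+\frac\rho2\sum_i\sigma_ig_i$, with $H$ independent of $\sigma$. This proves (3), and Lemma 1 gives the rest. □

### 4.3 Polynomial Data on a Paraboloid

On the lifting $\zeta=|y|^2$, arbitrary polynomial data can be inserted into an LMI at no cost in variables. For $r>0$, write $\mathcal P_r=\{(y,\zeta):|y|^2\le\zeta\le r\}$.

**Lemma 3** *For every symmetric polynomial matrix $G(y)$ and every $r>0$, there are a Schur function $\widehat G$ on $\mathcal P_r$ and a constant $C$ such that*

$$|\widehat G(y,\zeta)-G(y)|\le C(\zeta-|y|^2)\quad\text{on }\mathcal P_r.$$

*Proof* The matrices $aa^T$ span the symmetric matrices. By Lemma 1, it suffices to treat a scalar polynomial $g$, of degree at most $D$ say.

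Let $T=I-N(y)$. The vector $v=T^{-1}e=(y^w)_w$ lists all monomials of degree at most $D$, and $e^Tv=1$. Put $Q=I-ee^T$ and $Z=QT=Q-N$, so that $Zv=0$. By (2),

$$L_0:=Z^TZ+(\zeta-|y|^2)E=Q-N-N^T+\zeta E$$

is a pencil. On $e^\perp$, the matrix $Z$ agrees with the invertible matrix $T$. Hence $L_0$ is positive definite on $e^\perp$ throughout $\mathcal P_r$.

Choose a constant vector $c$ with $c^Tv=g$. The entries of $T^{-T}c$ are polynomials of degree at most $D$, so $T^{-T}c=Wv$ for a constant matrix $W$. Since $e^TT^{-T}c=g$ and $T^Te=e$, we have $Z^TWv=c-ge$. Consequently the pencil

$$A=\tfrac12\left(ce^T+ec^T-Z^TW-W^TZ\right)$$

satisfies $Av=ge$.

For large $K$, compactness makes $M=KL_0+A$ positive definite on $e^\perp$ throughout $\mathcal P_r$. Let

$$\widehat g=\min\{\xi^TM\xi:e^T\xi=1\}$$

be its Schur complement. If $\zeta=|y|^2$, then $Mv=ge$, so $v$ is the minimizer and $\widehat g=g$. The estimate follows because $\widehat g$ is smooth on the compact convex set $\mathcal P_r$. □

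Bounded rational data reduce to polynomial data. Suppose that $qG$ is a polynomial matrix, where $q$ is a polynomial. Wherever $q\ne0$ and $|G|<c$, a Schur complement shows that, for every symmetric $M$,

$$G+M\succeq0\iff\begin{bmatrix}cI+M&q(cI-G)\\q(cI-G)&q^2(cI-G)\end{bmatrix}\succeq0.\tag{4}$$

## 5 Solution to Inverse Parametric Semidefinite Programming Problems

### 5.1 Recovery with One Auxiliary Variable

Regions may have cusps and other singularities. The next lemma absorbs them into a polynomial factor.

**Lemma 4** *Every semialgebraic subset of a compact box $\mathcal B$ is a finite union of nonempty sets*

$$\mathcal U=\{x:\ g_i(x)\ge0\ (i\in I),\ h(x)\ne0\},$$

*given by finitely many polynomials, such that for some constant $C$,*

$$|h(x)|\operatorname{dist}(x,\mathcal U)\le CV(x)\quad\text{on }\mathcal B,\qquad V=\sum_{i\in I}\max(-g_i,0).$$

*Proof* The set is a finite union of sets

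$$\mathcal U=\{a_1=\dots=a_j=0,\ b_1>0,\dots,b_l>0\}$$

on which the gradients of the polynomials $a_i$ are independent. This follows by induction on dimension. Indeed, off a proper algebraic subset, each irreducible component of the Zariski closure has equations with independent gradients, and the given set is a union of strict sign conditions on that component.

Take the $g_i$ to be the polynomials $\pm a_i$ and $b_i$, and let $h_0=\prod_ib_i$. On $\{h_0\ne0\}$, the function $V$ vanishes exactly on $\mathcal U$. The ratio $\operatorname{dist}(\cdot,\mathcal U)/V$, set to zero on $\mathcal U$, is locally bounded on $\{h_0\ne0\}$. Near $\mathcal U$ this follows from the implicit function theorem, and elsewhere from continuity.

Its supremum over the compact set $\{x\in\mathcal B:|h_0(x)|\ge\delta\}$ is therefore finite. The supremum is semialgebraic in $\delta$, hence $O(\delta^{-\mu})$ for some integer $\mu\ge1$. Take $h=h_0^\mu$. □

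**Theorem 2** *Let $\mathcal X$ be bounded and semialgebraic. Let $f:\mathcal X\to\mathbb R^m$ be piecewise rational, and Lipschitz or merely Hölder with exponent $1/2$. Then $f$ is recovered with one auxiliary variable $z$ and the cost $J=z$. The optimal pair $(z,u)$ is unique.*

*Proof* Choose compact boxes $\mathcal B\supset\mathcal X$ and $\mathcal B'\supset f(\mathcal X)$. Apply Lemma 4 to each region. This covers $\mathcal X$ by finitely many sets $\mathcal U\subset\mathcal X$, each with its own data $I,h,V$ and a formula $f_j=p_j/q$, where $q\ne0$ on $\mathcal U$.

The function $qf_j-p_j$ is $1/2$-Hölder on $\mathcal X$ and vanishes on $\mathcal U$. Its square is thus bounded by a multiple of $\operatorname{dist}(\cdot,\mathcal U)$, and

$$h^2(qf_j-p_j)^2\le CV\quad\text{on }\mathcal X.\tag{5}$$

Collect the polynomials $g_i$ of all the sets $\mathcal U$ in one list. Choose $D$ to bound their degrees and those of all $hq$ and $hp_j$. Apply Lemma 2 and Theorem 1, and put $\ell_0=e^T\Lambda^{-1}e$.

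For each $\mathcal U$ and $j$, let $a=u_jc_{hq}-c_{hp_j}$, which is affine in $u$. Take $K>0$ so large that $a^T\Lambda^{-1}a\le K/2$ on $\mathcal B\times\mathcal B'$ in every case. Define

$$\psi_{\mathcal U,j}=\begin{bmatrix}e\\0\end{bmatrix}^T\begin{bmatrix}\Lambda&a\\a^T&K\end{bmatrix}^{-1}\begin{bmatrix}e\\0\end{bmatrix}=\ell_0+\frac{\rho^2h^2(qu_j-p_j)^2}{K-a^T\Lambda^{-1}a}.\tag{6}$$

The function $-\psi_{\mathcal U,j}$ is a Schur function on $\mathcal B\times\mathcal B'$. Minimize $z$ subject to $u\in\mathcal B'$ and

$$z\ge\ell_\sigma(x)+\psi_{\mathcal U,j}(x,u),\tag{7}$$

for all $\mathcal U$, all $j$, and all $\sigma$ equal to $+1$ on the index set $I$ of $\mathcal U$. By Lemma 1, these constraints form an LMI in $(x,z,u)$.

Fix $x\in\mathcal X$ and put $z^*=\ell(x)+\ell_0(x)$. At $u=f(x)$, the fraction in (6) is at most $2C\rho^2V/K$, by (5). Increase $K$, independently of $x$, so that this is at most $\rho V$. By (3), $\rho V\le\ell-\ell_\sigma$ for every $\sigma$ allowed in (7). Hence $(z^*,f(x))$ is feasible.

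Conversely, choose $\mathcal U\ni x$. There is a sign vector $\sigma$, equal to $+1$ on $I$, with all $\sigma_ig_i(x)\ge0$. For this vector, (7) gives

$$z\ge z^*+\frac{\rho^2h^2q^2}{K}\,(u_j-f_j(x))^2\qquad\text{for every }j.$$

Since $\rho hq\ne0$ at $x$, the unique minimizer is $(z^*,f(x))$. □

A continuous piecewise polynomial map on a compact convex set is Lipschitz. So Theorem 2 covers every such map, over any semialgebraic partition.

One variable also suffices for algebraic maps of any degree, provided their equations are nonsingular.

**Theorem 3** *Let $\mathcal X$ be compact and $f:\mathcal X\to\mathbb R^m$ continuous. Suppose that a polynomial map $P:\mathbb R^{n+m}\to\mathbb R^m$ vanishes on the graph of $f$, and that $\partial_uP$ is invertible there. Then $f$ is recovered with one auxiliary variable, and the optimal pair is unique.*

*Proof* Apply Theorem 1 to $P_1,\dots,P_m$, on a box in $\mathbb R^{n+m}$ containing the graph in its interior. Put $\xi(x)=\nabla_uH(x,f(x))$, a continuous function. By (3) and compactness, there is $c>0$ such that, for every $x\in\mathcal X$,

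$$\ell(x,f(x)+v)\ge\ell(x,f(x))+\xi(x)^Tv+c|v|-o(|v|).$$

For a finite $\delta$-net $\mathcal A\subset\mathcal X$, define the convex PWA function

$$\Psi(x,u)=\max_{a\in\mathcal A}\left[K(2a^Tx-|a|^2)-\xi(a)^Tu\right].$$

Let $\beta$ bound $|\xi(a)^Tf(x)|$ over $a,x\in\mathcal X$. A point $a$ attaining the maximum at $(x,f(x))$ satisfies $|x-a|^2\le\delta^2+2\beta/K$. For small $\delta$ and large $K$, it follows that $|\xi(a)-\xi(x)|\le c/2$.

Thus $f(x)$ is a strict local minimizer of $(\ell+\Psi)(x,\cdot)$. By convexity, it is the unique minimizer on the box. The constraint $z\ge\ell+\Psi$ amounts to one Schur inequality for each pair $(\sigma,a)$, and so is an LMI. Minimize $z$ subject to this LMI and the box constraints. □

### 5.2 Bounded Semialgebraic Maps

**Theorem 4** *Let $\mathcal X$ be bounded, and let $f:\mathcal X\to\mathbb R^m$ be a bounded semialgebraic map of degree at most $d$. Then $f$ is recovered with at most $5\log_2d+7$ auxiliary variables. If $f$ is piecewise Nash, seven suffice.*

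The proof first shows that all regions can share the same variables. Call a semialgebraic set $\mathcal Y\subset\mathcal X$ *$k$-solvable* if there are a constant $c$ and an inequality

$$G(x)+M(y,u)\succeq0,\qquad y\in\mathbb R^k,\tag{8}$$

with the following properties. The symmetric matrix $G$ is rational and bounded on $\mathcal Y$, and $M$ is a pencil. For each $x\in\mathcal Y$, some solution of (8) has norm at most $c$, and every solution has $u=f(x)$.

**Lemma 5** *If the bounded set $\mathcal X$ is a finite union of $k$-solvable sets, then $f$ is recovered with $k+5$ auxiliary variables.*

*Proof* Choose polynomials $g=(g_1,\dots,g_s)$ such that each of the given sets is a union of sign cells $\{\operatorname{sign}g=\sigma\}$, with $\sigma\in\{-1,0,1\}^s$. Let $\mathcal X_1,\dots,\mathcal X_S$ be the nonempty cells in $\mathcal X$, and let $\sigma^i$ be the sign vector of $\mathcal X_i$. Each cell inherits an inequality $G_i(x)+M_i(y,u)\succeq0$. By (4), we may assume that $G_i$ is polynomial. Let $h_i$ be the product of those $g_l$ with $\sigma^i_l\ne0$.

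Introduce five variables $\zeta,w,\tau,j_1,j_2$, and write $\delta_i=j_2-2ij_1+i^2$. Impose $|x|^2\le\zeta\le r$, where $r>\sup_{\mathcal X}|x|^2$. For every $i$, impose also

$$w-\sigma^i\cdot g(x)\ge0,\tag{9}$$

$$\begin{bmatrix}\tau&\delta_i&0\\\delta_i&w-\sigma^i\cdot g(x)+1&h_i(x)\\0&h_i(x)&h_i(x)^2\end{bmatrix}\succeq0,\tag{10}$$

$$G_i(x)+M_i(y,u)+K'\delta_iI\succeq0.\tag{11}$$

Each left side is a polynomial matrix in $x$ plus a pencil in the decision variables. Replace the polynomial part by its Schur function in $(x,\zeta)$ from Lemma 3. This gives an LMI which is equivalent to (9)–(11) when $\zeta=|x|^2$.

Let $x\in\mathcal X_i$. The modified constraint (9) gives

$$w\ge\sum_l|g_l(x)|-C(\zeta-|x|^2),$$

with $C$ independent of $x$ and $i$. Take the cost $K\zeta+w$ with $K>C$. It is at least $K|x|^2+\sum_l|g_l(x)|$, with equality exactly when

$$\zeta=|x|^2,\qquad w=\sum_l|g_l(x)|.\tag{12}$$

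It remains to show that, under (12), the constraints force $u=f(x)$ and are feasible.

Put $s_l=w-\sigma^l\cdot g(x)\ge0$. A point $x$ belongs to $\mathcal X_l$ if and only if $s_l=0$ and $h_l(x)\ne0$. For the index $i$, the quadratic form in (10) therefore vanishes at $(0,h_i,-1)$. Positive semidefiniteness forces this vector into the kernel, so $\delta_i=0$. Then (11) forces $u=f(x)$.

For feasibility, take $(j_1,j_2)=(i,i^2)$, so that $\delta_l=(l-i)^2$, and take a solution $(y,u)$ of the $i$th inequality within its uniform bound. The constraints with index $i$ hold for every $\tau\ge0$. For $l\ne i$ we have $\delta_l\ge1$, so (11) holds if $K'$ was chosen large enough. Moreover $s_l>0$ or $h_l=0$. In both cases, the lower right $2\times2$ block of (10) is positive semidefinite and has $(\delta_l,0)$ in its range. Hence (10) holds for large $\tau$. □

*Proof of Theorem 4* Let $k=2+\lfloor5\log_2d\rfloor$, or $k=2$ in the piecewise Nash case. We show that every ultrafilter on $\mathcal X$ contains a $k$-solvable set. Finitely many such sets then cover $\mathcal X$, since otherwise their complements would all lie in one ultrafilter. Lemma 5 will finish the proof.

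Fix an ultrafilter. Let $R$ be the associated ultrapower of $\mathbb R$, let $x\in R^n$ be the class of the identity map, and put $F=\mathbb R(x)$. An element of the real closed field $R$ is *finite* if its absolute value is bounded by a real number. The finite elements form a henselian valuation ring with residue field $\mathbb R$.

It suffices to find an inequality $G+M(y,u)\succeq0$ over $R$, with at most $k$ variables $y$, such that:

- $M$ is a real pencil, and the entries of $G$ are finite elements of $F$;
- a finite solution exists, and every solution has $u=f(x)$.

Indeed, write $G$ as a rational function of $x$ and fix real bounds for $G$ and for the finite solution. These properties then define a semialgebraic subset of $\mathcal X$. That subset is $k$-solvable, and it belongs to the ultrafilter by Łoś's theorem. Lemmas 1 and 3 and equivalence (4) remain valid over $R$, by transfer.

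*Step 1: generators.* Let $F^h\subset R$ be the henselization of $F$. We use two standard facts.

(a) The field $F^h$ has the same value group as $F$. Each finite extension of $F^h$ inside $R$ has degree equal to the index of the value groups. This is Ostrowski's theorem in residue characteristic zero, with no residue extension [7].

(b) Any finitely many elements of $F^h$ lie in a field $F(\eta_0)$, where $\eta_0$ is a finite root of a polynomial $P$ with finite coefficients in $F$, and $P'(\eta_0)$ is not infinitesimal. This is the description of a henselization by standard étale neighborhoods [15].

The field $F'=F^h(f(x))$ has degree at most $d$ over $F^h$. Write the quotient of the value groups as a product of cyclic groups of orders $d_1,\dots,d_\mu\ge2$. Then $\prod_id_i\le d$.

Represent generators of these groups by positive elements $a_i\in F'$. We have $a_i^{d_i}=b_i(1+\epsilon_i)$, with $0<b_i\in F$ and $\epsilon_i$ infinitesimal. Hensel's lemma gives $y_i^*=b_i^{1/d_i}\in F'$. By (a), these radicals generate $F'$ over $F^h$. After multiplying them by positive elements of $F$, we may assume that all $b_i$ are finite. By (b),

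$$f(x)\in F(\eta_0,y_1^*,\dots,y_\mu^*)^m.\tag{13}$$

If $f$ is piecewise Nash, then $F'=F^h$ and $\mu=0$. The reason is that the ring of Nash germs at the standard part of $x$ is the henselization of the local polynomial ring [5, Chap. 8], so evaluation at $x$ maps it into $F^h$.

*Step 2: two variables for the root $\eta_0$.* Subtract the standard part of $\eta_0$ and normalize $P$. Then $\eta_0$ is infinitesimal and

$$p_0+\eta_0+\sum_{j=2}^Dp_j\eta_0^j=0,$$

with all $p_j\in F$ finite and $p_0$ infinitesimal. Given any real $\varepsilon>0$, we can divide $\eta_0$ by a small positive real number to obtain an infinitesimal $y_0^*$ with

$$y_0^*=\varepsilon A(\theta,y_0^*),\qquad A(\theta,Y)=\sum_{j=0}^D\theta_jY^j,\qquad\theta_j\in F,\quad|\theta_j|\le1.$$

Apply Lemma 3 on $\mathcal P_{D+2}$ to the polynomials $2YA$ and $-A^2$ in the variables $(\theta,Y)$. Call the resulting Schur functions $\phi_1,\phi_2$. Their error constant $C$ depends only on $D$. Fix $\varepsilon$ with $C(\varepsilon+\varepsilon^2)\le1/2$ and $\varepsilon D^2<1$.

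With two variables $y_0,\omega_0$, impose

$$y_0^2\le\omega_0\le1,\qquad-\omega_0+(\varepsilon\phi_1+\varepsilon^2\phi_2)(\theta,y_0,|\theta|^2+\omega_0)\ge0.\tag{14}$$

These constraints have the required form, because $\theta$ and $|\theta|^2$ enter only the constant term of the LMI. The last expression in (14) is at most

$$-\big(y_0-\varepsilon A(\theta,y_0)\big)^2-\tfrac12(\omega_0-y_0^2),$$

with equality if $\omega_0=y_0^2$. The map $\varepsilon A(\theta,\cdot)$ has Lipschitz constant less than one on $[-1,1]$, so it has at most one fixed point there. Hence the unique solution of (14) is $(y_0^*,y_0^{*2})$.

*Step 3: the radicals.* We use the binary tree representation of geometric means [4]. Let $\beta\in F$ be positive and finite, and let $r=\lceil\log_2d_i\rceil$. Label the $2^r$ leaves of a complete binary tree, in order, with one copy of $\beta$, then $d_i-1$ copies of $1$, then $2^r-d_i$ copies of a variable $a\ge0$.

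Label the root $a$. Any other node whose leaves all carry the same label inherits that label. Each remaining node gets a new variable. At every internal node, impose

$$\begin{bmatrix}\text{left child}&\text{node}\\\text{node}&\text{right child}\end{bmatrix}\succeq0.$$

This system implies $a^{d_i}\le\beta$, and has a finite solution with $a^{d_i}=\beta$. Each level has at most two nodes with mixed leaves. So the system uses at most $2r-1$ variables, including $a$.

Use two such trees, and one more variable $y_i$, to impose

$$\omega_i^{d_i}\le b_i^2,\qquad a^{d_i}\le b_i^{2d_i-1},\qquad y_i^2\le\omega_i,\qquad\begin{bmatrix}y_i&b_i\\b_i&a\end{bmatrix}\succeq0.$$

These give $y_i\ge b_i^2/a\ge y_i^*$ and $y_i^2\le\omega_i\le y_i^{*2}$. Thus $(y_i,\omega_i)=(y_i^*,y_i^{*2})$, and a finite solution exists.

The number of variables is at most $4r-1\le5\log_2d_i$. For $r\ge4$ this inequality follows from $\log_2d_i>r-1$. For $r\le3$ it is enough to check $d_i=2,3,5$.

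*Step 4: the output.* By (13), each $f_j(x)$ is a real rational function of $(\theta',y^*)$, for a tuple $\theta'$ of finite elements of $F$. Its value is finite, since $f$ is bounded. By (4), each of the two inequalities $\pm(u_j-f_j(x))\ge0$ is equivalent to one of the form

$$G'(\theta',y^*)+M'(u_j)\succeq0,$$

with $G'$ a real polynomial matrix and $M'$ a real pencil. Apply Lemma 3 with a sufficiently large real radius, and impose

$$\widehat{G'}\Big(\theta',y_0,\dots,y_\mu,\ |\theta'|^2+\sum_{i=0}^\mu\omega_i\Big)+M'(u_j)\succeq0.$$

Steps 2 and 3 force the argument onto the paraboloid, at $y=y^*$. These inequalities therefore say exactly that $u=f(x)$, and they use no new variables. The total is at most $2+5\sum_i\log_2d_i\le2+5\log_2d$, and it is $2$ if $\mu=0$. □

*Remark 1* In Theorem 4 only $u$ is unique at the optimum. The variable $\tau$ may have to grow without bound as $x$ approaches the boundary of a region. Some unboundedness is unavoidable for discontinuous maps in this construction. It does not occur in Theorems 2 and 3.

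### 5.3 A Matching Lower Bound

**Theorem 5** *Let $p$ be a prime and $a$ a positive integer not divisible by $p$. If (1) recovers $x^{a/p}$ on $[0,1]$, then $2^{k+1}\ge p$, whatever the size of the pencil.*

The proof perturbs an optimal solution over the field of Puiseux series. Rescaling coefficients of series so as to preserve matrix positivity is an idea of Bodirsky, Kummer and Thom [6]. The next lemma is a torsion group counterpart of size estimates for Reznick's mediated sets [16]. Wang [19] used such sets to bound second-order cone representations of a special form. Here the pencil is arbitrary.

**Lemma 6** *Let $\mathcal G$ be a finite subset of an abelian $p$-group, with $2^{|\mathcal G|-1}<p$, and let $o\in\mathcal G$. There is an injective map $w:\mathcal G\to\mathbb Z$, smallest at $o$, such that for $\alpha,\beta,\gamma\in\mathcal G$,*

$$2\alpha=\beta+\gamma,\quad\beta\ne\gamma\quad\Longrightarrow\quad2w(\alpha)\le w(\beta)+w(\gamma)-1.\tag{15}$$

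*Proof* Call a subset $S\subset\mathcal G$ with $|S|\ge2$ *closed* if each of its elements $\alpha$, with at most one exception, satisfies $2\alpha=\beta+\gamma$ for some distinct $\beta,\gamma\in S$. We claim that no closed set exists.

Suppose $S$ is a minimal one. Let $o'$ be its exceptional element, or any element if there is no exception. For each $\alpha\ne o'$, choose one relation and draw arcs from $\alpha$ to $\beta$ and $\gamma$. Every vertex reaches $o'$, since those that do not would form a smaller closed set.

The chosen relations form a square homogeneous integer system in the differences $\alpha-o'$. Its matrix is the reduced Laplacian of the directed graph. By the matrix-tree theorem, its determinant $\Delta$ counts the spanning trees directed toward $o'$. Hence $1\le\Delta\le2^{|S|-1}<p$. Cramer's rule gives $\Delta(\alpha-o')=0$, which in a $p$-group forces $\alpha=o'$. This contradiction proves the claim.

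Now start with $S=\mathcal G$. While $|S|\ge2$, at least two elements of $S$ are not midpoints of distinct elements of $S$. Give one of them, other than $o$, the weight $3^{|S|}$, and remove it. Finally give $o$ the weight $3$. In a relation as in (15), the first of the three elements to be removed cannot be $\alpha$. Therefore $\max(w(\beta),w(\gamma))\ge3w(\alpha)$, which proves (15). □

*Proof of Theorem 5* Suppose that $2^{k+1}<p$, so that $p$ is odd. Let $R$ now be the real closed field of real Puiseux series in a positive infinitesimal $t$, and let $\operatorname{val}$ denote the leading exponent. By transfer, (1) has a minimizer $y=(z,u)\in R^{k+1}$ at $x=t$, and every minimizer has $u=t^{a/p}$.

Let $\Gamma$ be the group of rationals with denominator prime to $p$. Let $F\subset R$ be the field of series with exponents in $\Gamma$. The data of the program lie in $F$, but $u\notin F$. The quotient $\mathbb Q/\Gamma$ is a $p$-group, and $R$ is the direct sum of the spaces $t^cF$, where $c$ runs over coset representatives.

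Let $\mathcal V$ be the $F$-span of $1$ and the coordinates of $y$. It has a basis $b_0=1,b_1,\dots,b_M$, with $M\le k+1$, whose valuations lie in distinct cosets $\gamma_0,\dots,\gamma_M$. To construct it, after choosing $b_i$, pass to the subspace of elements whose component in the coset $\gamma_i$ vanishes, and repeat. Every nonzero $v\in\mathcal V$ has its valuation in exactly one $\gamma_i$. We call $i$ the *class* of $v$.

Apply Lemma 6 to $\{\gamma_0,\dots,\gamma_M\}$, with any choice of $o$. Subtract a constant so that the weights $w_i=w(\gamma_i)$ satisfy $w_0=0$. Fix a real $\lambda>(M+1)^2$, and define an $F$-linear map of $\mathcal V$ by

$$\varphi(b_i)=\lambda^{w_i}b_i.$$

It fixes $F$ and preserves valuations. On an element of class $i$, it multiplies the leading coefficient by $\lambda^{w_i}$.

*We claim that if $A\succeq0$ has entries in $\mathcal V$, then its entrywise image $\varphi(A)$ is positive semidefinite.* Write an arbitrary vector over $R$ as a finite sum $\xi=\sum_ct^c\xi_c$, with $\xi_c$ over $F$ and the exponents $c$ distinct modulo $\Gamma$. Put

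$$v_{cc'}=\xi_c^TA\xi_{c'}\in\mathcal V,\qquad q_{cc'}=t^{c+c'}v_{cc'}.$$

The Cauchy–Schwarz inequality gives $q_{cc'}^2\le q_{cc}q_{c'c'}$, and

$$\xi^T\varphi(A)\xi=\sum_{c,c'}t^{c+c'}\varphi(v_{cc'}).\tag{16}$$

If all $q_{cc}$ vanish, so does (16). Otherwise let $\mu=\min_c\operatorname{val}q_{cc}$, and call $c$ *dominant* if it attains this minimum. Every term of (16) has valuation at least $\mu$, and equality requires both indices to be dominant.

For dominant $c$, the class $j$ of $v_{cc}$ satisfies $\gamma_j=\mu-2c$ modulo $\Gamma$. Doubling is injective on $\mathbb Q/\Gamma$, so distinct dominant indices have distinct classes. In particular, there are at most $M+1$ of them. Let $\alpha_c>0$ be the leading coefficient of the corresponding diagonal term in (16).

Suppose that an off-diagonal term has valuation $\mu$. Let $i,j,l$ be the classes of $v_{cc'},v_{cc},v_{c'c'}$. Then $\gamma_i=\mu-c-c'$ modulo $\Gamma$, so $2\gamma_i=\gamma_j+\gamma_l$ with $j\ne l$. By Cauchy–Schwarz and (15), the leading coefficient of this term has absolute value at most

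$$\lambda^{w_i-(w_j+w_l)/2}\sqrt{\alpha_c\alpha_{c'}}\le\lambda^{-1/2}\,\frac{\alpha_c+\alpha_{c'}}2.$$

The coefficient of $t^\mu$ in (16) is therefore at least $(1-M\lambda^{-1/2})\sum_c\alpha_c>0$. This proves the claim.

Since $\mathcal L(t,\varphi(y))=\varphi(\mathcal L(t,y))$, the point $\varphi(y)$ is feasible. Its cost is $\varphi(J(y))$.

Consider any $v\in\mathcal V\setminus F$. Write $v=v_0+v'$, with $v_0\in F$ and $v'$ in the span of $b_1,\dots,b_M$. Let $i\ne0$ be the class of $v'$. Then $\varphi(v)-v$ is nonzero and has the sign of $w_iv'$. Choosing $o=\gamma_0$ makes $w_i$ positive, and choosing $o=\gamma_i$ makes it negative.

If $J(y)\notin F$, one of these choices lowers the cost, contradicting optimality. If $J(y)\in F$, then $\varphi(y)$ is another minimizer. But $\varphi(u)\ne u$, which is again a contradiction. □

**Corollary 1** *Fix $n,m\ge1$ and $d\ge2$. Let $\kappa$ be the least number of auxiliary variables that suffices for all bounded semialgebraic maps of degree at most $d$ from bounded subsets of $\mathbb R^n$ to $\mathbb R^m$. Then*

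$$\log_2d-2<\kappa\le5\log_2d+7.$$

*The same bounds hold if only Lipschitz maps on cubes are considered.*

*Proof* The upper bound is Theorem 4. By Bertrand's postulate there is a prime $p$ with $d/2<p\le d$. Consider $(x_1^{1+1/p},0,\dots,0)$ on $[0,1]^n$. In any program recovering it, fix the other parameters and outputs at zero, and apply Theorem 5. □

*Remark 2* Every closed convex semialgebraic subset of the plane is a projection of a set defined by $2\times2$ LMIs [18]. Theorem 5 shows that the number of eliminated variables cannot be bounded, even if arbitrarily large blocks are allowed. The set

$$\{(x,u):0\le x\le1,\ x^{1+1/p}\le u\le1\}$$

needs at least $\log_2p-1$ of them, since minimizing $u$ recovers $x^{1+1/p}$.

## 6 An Illustrative Example

Consider $f(x)=x^3$ on $[-1,1]$. It is neither convex nor concave, so an auxiliary variable is necessary. Take the pencil $L_0$ of Lemma 3, with $\nu=1$ and $D=2$, and border it as in (6):

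$$\min_{z,u}z\quad\text{s.t.}\quad\begin{bmatrix}z&-x&0&u\\-x&1+z&-x&0\\0&-x&1&-x\\u&0&-x&2\end{bmatrix}\succeq0.$$

At $v=(1,x,x^2,0)$, the quadratic form equals $(z-x^2)(1+x^2)$. Thus $z\ge x^2$. If equality holds, $v$ lies in the kernel, and the last row gives $u=x^3$.

At $(z,u)=(x^2,x^3)$, the matrix equals

$$aa^T+bb^T+(2-x^2-x^4)e_4e_4^T,$$

where $a=(-x,1,0,-x^2)^T$, $b=(0,-x,1,-x)^T$, and $e_4$ is the last coordinate vector. It is positive semidefinite for $|x|\le1$. The program therefore recovers $x^3$, with the convex lifting $z=x^2$ as its only auxiliary variable.

## 7 Conclusions

On bounded domains, the one-variable theorem of [14] extends to Lipschitz piecewise rational maps once linear constraints are replaced by an LMI. It does not extend to all Lipschitz semialgebraic maps. For bounded maps of degree $d$, the worst-case number of auxiliary variables is $\Theta(\log d)$, with absolute constants. This growth comes from branch points, since piecewise Nash maps need at most seven variables. The exact constant in Corollary 1, and the matrix size required at the optimal number of variables, remain open.

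## References

1. G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
2. M. Baes, M. Diehl, I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming. IEEE Trans. Autom. Control **53**, 1963–1967 (2008)
3. A. Bemporad, M. Morari, V. Dua, E.N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems. Automatica **38**, 3–20 (2002)
4. A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization* (SIAM, 2001)
5. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998)
6. M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
7. A.J. Engler, A. Prestel, *Valued Fields* (Springer, 2005)
8. H. Fawzi, On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
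9. I.A. Fotiou, P. Rostalski, P.A. Parrilo, M. Morari, Parametric optimization and optimal control using algebraic geometry methods. Int. J. Control **79**, 1340–1358 (2006)
10. J.W. Helton, J. Nie, Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
11. J.W. Helton, S. McCullough, V. Vinnikov, Noncommutative convexity arises from linear matrix inequalities. J. Funct. Anal. **240**, 105–191 (2006)
12. J.W. Helton, V. Vinnikov, Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60**, 654–674 (2007)
13. A.B. Hempel, P.J. Goulart, J. Lygeros, Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Autom. Control **60**, 1064–1069 (2015)
14. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, I. Necoara, Fully inverse parametric linear/quadratic programming problems via convex liftings, in *Developments in Model-Based Optimization and Control*, Chap. 2 (Springer, 2015)
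15. M. Raynaud, *Anneaux locaux henséliens*, Lecture Notes in Mathematics 169 (Springer, 1970)
16. B. Reznick, Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464 (1989)
17. C. Scheiderer, Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
18. C. Scheiderer, Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021)
19. J. Wang, Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. SIAM J. Optim. **34** (2024)
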